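# How large may the penalty parameter be in optimal control in first-order Sobolev spaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic optimal control problem with controls from $H^1(\Omega)$ and arbitrary feasible box constraints from $L^2(\Omega)$ is discretized by piecewise affine elements on shape-regular meshes of size $h\to0$. Violations of the bounds by the cell means are penalized with a parameter $\gamma\to\infty$. The controls converge in $H^1(\Omega)$ if $\gamma=O(h^{-2})$. For the states, the admissible range depends on the dimension $d$: they converge for every choice of $\gamma$ if $d=1$, for $\gamma=O(h^{-2}|\log h|)$ if $d=2$, and for $\gamma=O(h^{-2})$ if $d\ge3$. Counterexamples with touching bounds on uniform meshes show that these conditions are sharp, up to a factor $(\log|\log h|)^3$ in the condition for planar states. In the counterexamples for the states, a subsequence converges to a wrong limit.

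**Keywords:** Control constraints, Finite elements, Optimal control, Penalty method

**MSC:** 49M25, 65K15, 65N12, 65N30

## 1 Introduction

When a control from $H^1(\Omega)$ has to respect bounds which belong only to $L^2(\Omega)$, it is natural to discretize the control by piecewise affine functions and the bounds by piecewise constants. Deng et al. [2018] proceed in this way. They compare the barycentric values of the control with the discrete bounds, penalize the violation quadratically, and drive the penalty parameter $\gamma$ to infinity on a fixed mesh. Their convergence theorem concerns the undiscretized problem. However, a planar mesh has about twice as many cells as nodes, so the discrete constraints may contradict each other. This raises the question of how fast $\gamma$ may grow as the mesh size $h$ tends to zero.

For obstacle problems with regular data, the choice $\gamma\sim h^{-2}$ is classical, see Scholz [1984]. Parameter rules for state constraints are derived in Hintermüller and Hinze [2009]. Constraints on cell means have been analyzed with bubble functions or stabilization in Gustafsson et al. [2017], and with Crouzeix–Raviart elements in Bartels and Kaltenbach [2023]. The latter approach is extended to two possibly touching obstacles from $H^1(\Omega)$ in Almonacid et al. [2026].

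General convex sets are treated in Hintermüller et al. [2017] and [Menaldi and Rautenberg, 2021, Section 4], where the distance in the energy norm is penalized. There, every coupling of penalty and discretization works under a density condition. Without it, a suitable coupling is only known to exist, and sufficiently large parameters rule out recovery sequences. Wrong limits caused by a different discretization of control constraints appear in Wachsmuth and Wachsmuth [2016].

Here, the admissible growth is determined for the scheme of Deng et al. [2018], with no regularity, separation, or density assumption on the bounds. On shape-regular meshes, the following conditions suffice whenever the feasible set is nonempty.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| controls converge in $H^1$ | $\gamma h^2=O(1)$ | $\gamma h^2=O(1)$ | $\gamma h^2=O(1)$ |
| controls converge in $L^2$, states in $H^1$ | no condition | $\gamma h^2=O(\lvert\log h\rvert)$ | $\gamma h^2=O(1)$ |

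On uniform meshes of the cube, they are also necessary for convergence for all such bounds, except that a factor $(\log|\log h|)^3$ remains open in the logarithmic entry. Sufficiency in the first row follows from a standard energy comparison. The main contribution is the second row. For $d\le2$, it includes a range in which the discrete energies may diverge, so that weak compactness in $H^1(\Omega)$ is not available.

Section 2 states the problem, and Section 3 fixes the notation. Convergence in $H^1(\Omega)$ is treated in Section 4. Section 5 establishes the larger ranges for $d\le2$. The counterexamples are constructed in Section 6.

## 2 Problem statement and motivation

Let $S\colon L^2(\Omega)\to H^1(\Omega)$ map $u$ to the weak solution of
$$-\nabla\cdot(\mathbf C\nabla y)+\mathbf a y=u\ \text{ in }\Omega,\qquad \vec{\mathbf n}\cdot(\mathbf C\nabla y)+\mathbf d y=0\ \text{ on }\partial\Omega .$$
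The problem of interest is
$$J(u):=\tfrac12\|Su-y_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2\to\min,\qquad u\in U_{\mathrm{ad}},\tag{OC}$$
where $U_{\mathrm{ad}}:=\{u\in H^1(\Omega)\mid u_a\le u\le u_b\text{ a.e.}\}$. The following assumption is in force throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^d$ is a bounded polyhedral Lipschitz domain. The bilinear form of the state equation is symmetric, bounded, and coercive on $H^1(\Omega)$. Moreover, $\lambda>0$, $y_{\mathrm d},u_a,u_b\in L^2(\Omega)$, and $U_{\mathrm{ad}}\ne\emptyset$. The conforming simplicial meshes $\mathcal T_k$ of $\Omega$ are uniformly shape regular, their maximal cell diameters satisfy $h_k\to0$, and $0<\gamma_k\to\infty$.*

Let $\bar u$ be the unique solution of (OC) and $\bar y:=S\bar u$. Let $V_k$ be the space of continuous, piecewise affine functions on $\mathcal T_k$, let $S_k\colon L^2(\Omega)\to V_k$ be the Galerkin approximation of $S$, and let $\Pi_k$ replace a function by its cell means. Set
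$$J_k(v):=\tfrac12\|S_kv-\Pi_ky_{\mathrm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|v\|_{H^1(\Omega)}^2,\qquad r_k(v):=(\Pi_k(v-u_b))^+-(\Pi_k(u_a-v))^+ .$$
The discrete control $u_k$ is the unique solution of
$$F_k(v):=J_k(v)+\tfrac{\gamma_k}2\|r_k(v)\|_{L^2(\Omega)}^2\to\min,\qquad v\in V_k,$$
and $y_k:=S_ku_k$. On $V_k$, the operator $\Pi_k$ is the matrix $E_{10}$ of Deng et al. [2018]. The discrete optimality system is therefore their system (15), with the piecewise constant data taken to be cell means.

**Remark 2.2.** On a fixed mesh, the discrete controls converge as $\gamma\to\infty$. Indeed, $\|r_k(v)\|_{L^2(\Omega)}$ is the distance of $\Pi_kv$ from a compact box, so it attains its minimum on a closed convex subset of $V_k$. By the usual penalty argument, the limit is the minimizer of $J_k$ on that subset. This limit is the target of [Deng et al., 2018, Algorithm 1] and will be called the case $\gamma_k=\infty$. Up to an $H^1$-error of $1/k$, it is attained by all large finite parameters. Hence, Corollary 4.3 (b), (c) and Theorems 5.2 and 6.3 below extend to this case.

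Even polynomial bounds can cause trouble.

**Example 2.3.** Let $\Omega=(0,1)$, $u_a=u_b=x^2$, and $\gamma_k=\infty$. Take $2k$ cells whose lengths alternate between $\tau$ and $2\tau$, where $\tau=1/(3k)$. In one dimension, all cell means can be prescribed, so $\Pi_ku_k=\Pi_k\bar u$. Let $c$ be $u_k$ minus the nodal interpolant of $\bar u$. On a cell of length $L$, the two nodal values of $c$ add up to $-L^2/3$. The slopes of $c$ on the short cells thus form an arithmetic progression with difference $2\tau$, and
$$\|c'\|_{L^2(\Omega)}^2\ge\tfrac13\tau^3k(k^2-1)\to\tfrac1{81}.$$
Consequently, $u_k$ does not converge to $\bar u$ in $H^1(\Omega)$. It does converge uniformly, see Theorem 5.2.

## 3 Notation

The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_G$ is the norm of $L^2(G)$. For a closed cell $T$, $h_T$ is its diameter, $v_T$ is the mean of $v$ on $T$, and $\operatorname{osc}_Tv:=\max_Tv-\min_Tv$. Nodal interpolation is denoted by $I_k$, and $v^\pm:=\max\{\pm v,0\}$. Constants $C$ never depend on $k$.

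Since $S$ is compact, $S_k\to S$ in the operator norm from $L^2(\Omega)$ to $H^1(\Omega)$. For $u\in U_{\mathrm{ad}}$ and $v\in V_k$, the definition of $r_k$ shows that
$$r_k(v)\text{ lies between }0\text{ and }\Pi_k(v-u)\text{ on each cell.}\tag{1}$$

Put $[v]_k^2:=\sum_{T\in\mathcal T_k}h_T^{-2}\|v\|_T^2$. By its standard estimates and density, the quasi-interpolation operator $Q_k\colon H^1(\Omega)\to V_k$ of Scott and Zhang [1990] satisfies
$$\|v-Q_kv\|_{H^1}+[v-Q_kv]_k\to0\qquad\text{for all }v\in H^1(\Omega).\tag{2}$$
For piecewise constant $b$, define $\hat b\in V_k$ by $\hat b(z):=\max_{T\ni z}|b_T|$ at each node $z$. Shape regularity gives
$$[\hat b]_k\le C[b]_k,\qquad \|v\|_{H^1}\le C[v]_k\quad\text{for }v\in V_k.\tag{3}$$
In particular, if $v\in H^1(\Omega)$, $v_k\in V_k$, and $[v_k-v]_k\to0$, then $v_k\to v$ in $H^1(\Omega)$.

Finally, set $b_k:=\Pi_k(\bar u-Q_k\bar u)$, so that $[b_k]_k\to0$. Comparing $u_k$ with $Q_k\bar u$ and using (1) yields
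$$F_k(u_k)\le C+\tfrac12\gamma_kh_k^2[b_k]_k^2,\qquad\text{and hence}\qquad\|r_k(u_k)\|\to0.\tag{4}$$

## 4 Convergence of the controls in $H^1(\Omega)$

It will be shown that a good approximation of any one feasible control implies convergence. The following lemma is used to pass from that control to $\bar u$.

**Lemma 4.1.** *Let $0\le v\in H^1(\Omega)$, and let $\beta_k\ge0$ be piecewise constant with $[\beta_k]_k\to0$. Then there are $v_k\in V_k$ with $v_k\to v$ in $H^1(\Omega)$ and $0\le\Pi_kv_k\le(\Pi_kv-\beta_k)^+$.*

*Proof.* Write $q:=Q_kv$ and note that $q^-\le|q-v|$. Let $z$ be a vertex of $T$ and $\varepsilon\in(0,1)$. Averaging over $z+\varepsilon(T-z)$ gives
$$q^-(z)\le\varepsilon h_T\big|\nabla q|_T\big|+(\varepsilon^d|T|)^{-1/2}\|q-v\|_T .$$
Thus, $[I_kq^-]_k\le\varepsilon\|\nabla q\|+\varepsilon^{-d/2}[q-v]_k$. Since $\varepsilon$ is arbitrary, $\tilde q:=I_kq^+$ satisfies $[\tilde q-v]_k\to0$.

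Set $c:=|\Pi_k(\tilde q-v)|+\beta_k$ and $v_k:=I_k(\tilde q-(d+1)\hat c)^+$. Then $0\le\tilde q-v_k\le(d+1)\hat c$, so $[v_k-v]_k\to0$. If $v_k$ does not vanish identically on $T$, one nodal value of $\tilde q$ on $T$ has been lowered by at least $(d+1)c_T$, and none has been raised. Hence, $(v_k)_T\le\tilde q_T-c_T\le v_T-(\beta_k)_T$. □

**Proposition 4.2.** *Suppose that some $g\in U_{\mathrm{ad}}$ and $g_k\in V_k$ satisfy $[g_k-g]_k\to0$ and $\gamma_k\|r_k(g_k)\|^2\to0$. Then $u_k\to\bar u$ and $y_k\to\bar y$ in $H^1(\Omega)$.*

*Proof.* Apply Lemma 4.1 with $\beta_k:=|\Pi_k(g_k-g)|$ to $(\bar u-g)^+$ and $(\bar u-g)^-$, and call the results $v_k'$ and $v_k''$. Then $\tilde u_k:=g_k+v_k'-v_k''\to\bar u$ in $H^1(\Omega)$. Since $g+(\bar u-g)^+\le u_b$ and $g-(\bar u-g)^-\ge u_a$,
$$\min\{\Pi_kg_k,\Pi_ku_a\}\le\Pi_k\tilde u_k\le\max\{\Pi_kg_k,\Pi_ku_b\}.$$
Therefore, $|r_k(\tilde u_k)|\le|r_k(g_k)|$ and $F_k(u_k)\le F_k(\tilde u_k)\to J(\bar u)$.

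The rest follows the proof of [Deng et al., 2018, Proposition 4.4]. The sequence $\{u_k\}$ is bounded in $H^1(\Omega)$. Every weak accumulation point $u$ is feasible by (4) and satisfies $J(u)\le J(\bar u)$. Thus, $u_k\rightharpoonup\bar u$ and $J_k(u_k)\to J(\bar u)$. The tracking terms converge, so the $H^1$-norms converge as well, and the convergence is strong. □

**Corollary 4.3.** *Each of the following conditions implies $u_k\to\bar u$ and $y_k\to\bar y$ in $H^1(\Omega)$.*

*(a) The sequence $\{\gamma_kh_k^2\}$ is bounded.*

*(b) The set $U_{\mathrm{ad}}$ contains an affine function.*

*(c) The dimension is $d\le2$, and $u_a+\varepsilon\le g\le u_b-\varepsilon$ for some $g\in H^1(\Omega)$ and $\varepsilon>0$.*

*Proof.* For (a), take any $g\in U_{\mathrm{ad}}$ and $g_k:=Q_kg$, and use (1) and (2). For (b), take $g_k=g$ affine. For (c), $g_k:=Q_kg$ satisfies $|(g_k-g)_T|\le Ch_T^{1-d/2}[g_k-g]_k$, so $r_k(g_k)=0$ for large $k$. □

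Condition (b) covers constant bounds, as used in the experiments of Deng et al. [2018].

## 5 Convergence of the states for large penalty parameters

If $\gamma_kh_k^2\to\infty$, estimate (4) no longer bounds the controls. Instead, the optimality condition will be tested with truncations of $w:=u_k-Q_k\bar u$. In this section, the index $k$ is omitted from $w$ and from $b=b_k$.

### 5.1 On admissible test functions

**Lemma 5.1.** *Let $0\le\rho_k\to0$ in $L^2(\Omega)$. There are numbers $0\le\eta_k\to0$ such that each $v\in V_k$ with*
$$\Pi_kv\cdot(\Pi_kw-b)\ge0,\qquad-(\Pi_kw)^--\rho_k\le\Pi_kv\le(\Pi_kw)^++\rho_k\tag{5}$$
*satisfies*
$$(w,v)_{H^1}\le C\|w-v\|\,\|v\|+\eta_k(1+\|v\|_{H^1}).\tag{6}$$

*Proof.* Since $\Pi_kw-b=\Pi_k(u_k-\bar u)$, the first condition in (5) and (1) give $r_k(u_k)\Pi_kv\ge0$. By optimality,
$$J_k'(u_k)v=-\gamma_k(r_k(u_k),\Pi_kv)\le0.$$
With $\xi_k:=-J_k'(Q_k\bar u)$, this reads
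$$\lambda(w,v)_{H^1}\le\langle\xi_k,v\rangle-(S_kw,S_kv)\le\langle\xi_k,v\rangle+C\|w-v\|\,\|v\|.$$

Let $\lambda\eta_k$ be the supremum of $\langle\xi_k,v\rangle/(1+\|v\|_{H^1})$ over all $v$ satisfying (5). Suppose that $\eta_k\not\to0$. Conditions (5) are preserved under multiplication by factors from $[0,1]$. Along a subsequence, there are thus $v_k$ satisfying (5) with $\|v_k\|_{H^1}\le1$ and $\langle\xi_k,v_k\rangle\ge\varepsilon>0$. One may assume that $v_k\rightharpoonup v$ in $H^1(\Omega)$, so that $\Pi_kv_k\to v$ in $L^2(\Omega)$. By (5),
$$\Pi_kv_k\le\Pi_k(u_b-\bar u)+|r_k(u_k)|+|b|+\rho_k .$$
Together with (4), this gives $v\le u_b-\bar u$. Likewise, $v\ge u_a-\bar u$. Hence, $\bar u+v\in U_{\mathrm{ad}}$ and $J'(\bar u)v\ge0$. On the other hand, $\xi_k\to-J'(\bar u)$ in $H^1(\Omega)^\star$ implies $J'(\bar u)v\le-\varepsilon$, a contradiction. □

### 5.2 Intervals

**Theorem 5.2.** *Let $d=1$. Without any restriction on the growth of $\gamma_k$, one has $u_k\to\bar u$ uniformly and $y_k\to\bar y$ in $H^1(\Omega)$.*

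*Proof.* Number the nodes from left to right, let $T_i$ be the cell between nodes $i-1$ and $i$, and let $w_i$ be the nodal values of $w$. By the Cauchy–Schwarz inequality, $\sigma:=2\sum_i|b_{T_i}|\le C[b]_k\to0$.

Put $s_i:=1$ if $w_i\ge0$ and $s_i:=-1$ otherwise. Starting from $\zeta_0:=2\sigma$, define $\zeta_i$ by
$$\zeta_i=\zeta_{i-1}\quad\text{if }s_i=s_{i-1},\qquad s_i\zeta_i+s_{i-1}\zeta_{i-1}=2b_{T_i}\quad\text{otherwise}.$$
Then $\sigma\le\zeta_i\le3\sigma$. The function $v\in V_k$ with nodal values $s_i(|w_i|-\zeta_i)^+$ satisfies $|v-w|\le3\sigma$. This gives the second condition in (5) with $\rho_k=3\sigma$.

Consider $T=T_i$. If $s_i=s_{i-1}$, both nodal values of $w$ are transformed by the same nondecreasing $1$-Lipschitz map, so $w'v'\ge(v')^2$. Moreover, $v_T\ne0$ then implies $s_iv_T>0$ and $s_iw_T>\sigma/2\ge|b_T|$. If the signs differ, say $s_i=1$, then $0\le v'\le w'$, and
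$$2v_T=(w_i-\zeta_i)^+-(-w_{i-1}-\zeta_{i-1})^+ .$$
The difference of the two arguments is $2(w_T-b_T)$. In both cases, the first condition in (5) holds.

It follows that $(w,v)_{H^1}\ge\|v\|_{H^1}^2-C\sigma\|v\|$. Now (6) gives $\|v\|_{H^1}\to0$. Therefore, $w\to0$ uniformly, and (2) completes the proof. □

### 5.3 Planar domains

Let $d=2$ and $\ell:=|\log h_k|$, with $k$ so large that $h_k<1/\mathrm e$. A cell then has capacity $O(1/\ell)$. As a consequence, the cellwise oscillation of a function has a majorant of much smaller energy.

**Lemma 5.3.** *For each $v\in V_k$, there is $Mv\in V_k$ with $Mv\ge\operatorname{osc}_Tv$ on every cell $T$ and $\|Mv\|_{H^1}\le C\ell^{-1/2}\|\nabla v\|$.*

*Proof.* Fix $x_T\in T$, and let $\theta_T$ be the nodal interpolant of
$$x\mapsto\min\{1,\ell^{-1}(-\log|x-x_T|)^+\}.$$
Then $\theta_T=1$ on $T$. The quantity $\max\{h_k,|x-x_T|\}$ varies by at most a factor $2$ on each cell, so
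$$|\nabla\theta_T(x)|\le\frac{C}{\ell\max\{h_k,|x-x_T|\}}.$$
The function being interpolated has $L^2$-norm $O(1/\ell)$. Hence, $\|\theta_T\|_{H^1}^2\le C/\ell$.

Set $Mv:=I_k\max_T\big((\operatorname{osc}_Tv)\,\theta_T\big)$. Applying $|\max_i\alpha_i-\max_i\alpha_i'|^2\le\sum_i|\alpha_i-\alpha_i'|^2$ to nodal values, and using the equivalence of norms on each cell, gives
$$\|Mv\|_{H^1}^2\le C\sum_T(\operatorname{osc}_Tv)^2\|\theta_T\|_{H^1}^2 .$$
Finally, $\operatorname{osc}_Tv\le C\|\nabla v\|_T$ in two dimensions. □

No angle condition is assumed, so a discrete maximum principle is not available. The next proof replaces it by an iteration which borrows from the truncation method of Stampacchia [1965] and the hole-filling argument of Widman [1971]. The truncation levels are functions built from Lemma 5.3.

**Theorem 5.4.** *Let $d=2$ and $\gamma_k=O(h_k^{-2}|\log h_k|)$. Then there are $\zeta_k\in H^1(\Omega)$ with*
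$$|u_k-\bar u|\le\zeta_k\ \text{ a.e.},\qquad\|\zeta_k\|_{H^1}\to0 .$$
*In particular, $u_k\to\bar u$ in $L^q(\Omega)$ for all $q<\infty$, and $y_k\to\bar y$ in $H^1(\Omega)$.*

*Proof.* By (4), $\|w\|_{H^1}=o(\ell^{1/2})$. Thus, $\rho_k:=h_k|\nabla w|\to0$ in $L^2(\Omega)$. Let $\eta=\eta_k$ be given by Lemma 5.1, and take $k$ so large that $\eta\le1$. Define recursively
$$Z_0:=Mw+\hat b,\qquad v_j:=I_k\big(\operatorname{sgn}(w)(|w|-Z_j)^+\big),\qquad Z_{j+1}:=Z_j+Mv_j .$$
Then $|w-v_j|\le Z_j$. Let $G_j$ be the union of the cells on which $v_j$ does not vanish identically. These sets decrease with $j$.

If $T\subset G_0$, then $|w|>\operatorname{osc}_Tw+|b_T|$ at some vertex of $T$. Hence, $w$ has a constant sign $s_T$ on $T$, and $|w|>|b_T|$ there. Every $v_j$ therefore satisfies the first condition in (5). It satisfies the second one because its nodal values lie between $0$ and those of $w$.

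On $T\subset G_j$, one has $v_j=s_TI_k(s_Tw-Z_j)^+$, and consequently
$$\|v_j\|_{H^1(T)}\le C\big(\|w\|_{H^1(T)}+\|Z_j\|_{H^1(T)}\big).\tag{7}$$
If $T\subset G_{j+1}$, then $|v_j|>Mv_j\ge\operatorname{osc}_Tv_j$ at some vertex. Thus, $v_j$ has no zero in $T$, and
$$v_j=w-s_TZ_j\quad\text{on }T\subset G_{j+1}.\tag{8}$$

Put $a_j:=\|w\|_{H^1(G_j)}$ and $z_j:=\|Z_j\|_{H^1}+\eta^{1/2}$. All constants below are independent of $j$. By (7), $\|v_j\|_{H^1}\le C(a_j+z_j)$. Using (8) on $G_{j+1}$ and (7) on $G_j\setminus G_{j+1}$ gives
$$(w,v_j)_{H^1}\ge a_{j+1}^2-C_0(a_j^2-a_{j+1}^2)-Ca_jz_j .$$
On the other hand, (6) gives $(w,v_j)_{H^1}\le Cz_j(a_j+z_j)$. By Young's inequality,
$$(1+C_0)a_{j+1}^2\le(\tfrac12+C_0)a_j^2+Cz_j^2 .$$
Together with Lemma 5.3, this yields constants $\theta\in(0,1)$ and $C_1$ such that
$$a_{j+1}\le\theta a_j+C_1z_j,\qquad z_{j+1}\le z_j+C_1\ell^{-1/2}(a_j+z_j).\tag{9}$$

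Set $t_j:=z_j+C_1(1-\theta)^{-1}\ell^{-1/2}a_j$. Then (9) implies $t_{j+1}\le(1+C\ell^{-1/2})t_j$. Hence, $z_j\le Ct_0$ for all $j\le m:=\lfloor\ell^{1/2}\rfloor$, where
$$t_0\le C\ell^{-1/2}\|w\|_{H^1}+C[b]_k+\eta^{1/2}\to0 .$$
The first inequality in (9) now gives $a_m\le\theta^m\|w\|_{H^1}+Ct_0\to0$. Thus, $Z_m$ and $v_m$ tend to zero in $H^1(\Omega)$, and $\zeta_k:=Z_m+|v_m|+|Q_k\bar u-\bar u|$ has the required properties. □

## 6 Discussion of sharpness

### 6.1 Checkerboard functions

The Kuhn triangulation of $\mathbb R^d$ consists of the simplices with vertices
$$z,\quad z-\mathbf e_{\pi(1)},\quad z-\mathbf e_{\pi(1)}-\mathbf e_{\pi(2)},\quad\dots,\quad z-\mathbf e_{\pi(1)}-\dots-\mathbf e_{\pi(d)},$$
where $z\in\mathbb Z^d$ and $\pi$ is a permutation. Functions on $\mathbb Z^d$ are identified with their piecewise affine interpolants. From now on, $\Omega=(0,1)^d$, and $\mathcal T_k$ is this triangulation scaled by $2^{-k}$. These meshes are nested. Ignoring a factor $\sqrt d$, write $h_k=2^{-k}$.

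Give the node $z$ the colour $z_1+\dots+z_d$ modulo $d+1$. Each simplex has one vertex of each colour. A *checkerboard* is a function of the colour whose $d+1$ values add up to zero, so all of its cell means vanish. If $T$ and $T'$ share a facet, their remaining vertices $z$ and $z'$ have the same colour, and every piecewise affine $v$ satisfies
$$v(z)-v(z')=(d+1)(v_T-v_{T'}).\tag{10}$$
Hence, checkerboards are the only functions on $\mathbb Z^d$ with vanishing cell means.

Each unit simplex $T$ contains a point of $2^{-d}\mathbb Z^d$ in its interior. Let $\beta_T$ be the hat function of such a point on the refined mesh, normalized to have mean $1$ on $T$. It vanishes outside $T$.

**Proposition 6.1.** *Let $d\ge1$, and let $\{\gamma_kh_k^2\}$ be unbounded. Then there is $g\in H^1(\Omega)$ such that, for $u_a=u_b=g$, the sequence $\{u_k\}$ is unbounded in $H^1(\Omega)$.*

*Proof.* For such bounds, $r_k(v)=\Pi_k(v-g)$. Thus, $u_k=u_k^0+L_kg$, where the solutions $u_k^0$ for $g=0$ are bounded, and the continuous linear operator $L_k$ on $H^1(\Omega)$ gives the solution for $y_{\mathrm d}=0$. By the uniform boundedness principle, it suffices to refute $K:=\sup_k\|L_k\|<\infty$.

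Fix a checkerboard $\chi\ne0$ and $0\ne\eta\in C_c^\infty(\mathbb R^d)$. For large $m$, put $f(z):=\chi(z)\eta(z/m)$ and $g:=\sum_Tf_T\beta_T$. Since $|f_T|\le C/m$,
$$\|\nabla f\|_{\mathbb R^d}^2\ge cm^d,\qquad\|g\|_{H^1(\mathbb R^d)}^2\le Cm^{d-2},$$
with $c>0$ and $C$ independent of $m$.

Transfer functions to $\Omega$ by $v\mapsto h_k^{1-d/2}v((\cdot-x_0)/h_k)$, where $x_0$ is the centre of $\Omega$. This scaling preserves Dirichlet integrals. Let $f_k$ be the result of applying $L_k$ to the transferred $g$ and scaling back. Then $\int|\nabla f_k|^2\le CK^2m^{d-2}$. Comparison with the transferred $f$ shows that $\gamma_kh_k^2\sum_T(f_k-f)_T^2$ is bounded in $k$.

Along a subsequence with $\gamma_kh_k^2\to\infty$, the functions $f_k$ therefore converge at every node to some $f_\infty$ with the same cell means as $f$. The checkerboard $f_\infty-f$ has a finite Dirichlet integral and hence vanishes. Thus, $cm^d\le CK^2m^{d-2}$, which is false for large $m$. □

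### 6.2 An amplifier

Let $d\ge2$. This subsection constructs a finite set of simplices on which exponentially small prescribed means force a value of order one in the surroundings.

Put $s_m:=\mathbf e_d+\mathbf e_1+\dots+\mathbf e_{m-1}$ for $m=1,\dots,d$, and let $T(z)$ be the Kuhn simplex with vertices $z,z-s_1,\dots,z-s_d$. For $n\in\mathbb N$, set
$$D:=\{z\in\mathbb Z^d\mid-1\le z_d\le n,\ \ z_d^+\le z_i\le4n\text{ for all }i<d\}.$$
Let $\mathcal A$ consist of all simplices in the *base* $[0,4n]^{d-1}\times[-1,0]$, together with all $T(z)$ for $z\in D$ with $z_d\ge1$. All vertices of these simplices lie in $D$.

Define $f$ on $\mathbb Z^d$ layer by layer. On the layer $z_d=0$, let $f(z):=(-d)^{-n}$ if $n<z_i<3n$ for all $i<d$, and $f(z):=0$ otherwise. Put
$$f(z):=-\sum_{m=1}^df(z-s_m)\qquad\text{for }1\le z_d\le n,$$
and $f:=0$ on all other layers. By induction, on the layer $z_d=j\in\{0,\dots,n\}$, the function $(-d)^{n-j}f$ takes values in $[0,1]$. It vanishes unless $n<z_i<3n+j$ for all $i<d$, and it equals $1$ if $n+j<z_i<3n$ for all $i<d$. This implies the following facts.

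- One has $|f|\le1$ and $\|\nabla f\|_{\mathbb R^d}^2\le Cn^{d-1}$.
- One has $|f_T|\le d^{-n}$ in the base, and $f_T=0$ for all other $T\in\mathcal A$.
- One has $f\ge0$ at all nodes of $D$ which have a nearest neighbour outside $D$.
- One has $f=1$ on the *window* $\{z\mid z_d=n,\ 2n<z_i<3n\text{ for all }i<d\}$.

Let $n\ge7$, let $R\ge n^2$ be a power of two, and set $W:=(-R,R)^d$. For $\kappa\ge1$, let $\varphi$ be the unique minimizer of
$$E(v):=\|\nabla v\|_W^2+\kappa\sum_{T\in\mathcal A}|T|\,(v_T-f_T)^2$$
among the continuous, piecewise affine functions on $W$.

Fix a base simplex $T_0\subset[-1,1]^d$. Put $\Lambda:=\log R$ if $d=2$ and $\Lambda:=1$ if $d\ge3$. Then
$$\|v\|_W^2\le CR^d\Lambda\big(\|\nabla v\|_W^2+v_{T_0}^2\big)\qquad\text{for all }v\in H^1(W).\tag{11}$$
Indeed, by Poincaré's inequality, the means of $v$ on consecutive shells $\{2^{i-1}<|x|_\infty<2^i\}$ differ by at most $C2^{i(1-d/2)}$ times the $L^2$-norm of $\nabla v$ on their union. Summation, the Cauchy–Schwarz inequality, and Poincaré's inequality on $W$ and on $(-1,1)^d$ give (11). Since $E$ is quadratic, all piecewise affine $v$ consequently satisfy
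$$\|v-\varphi\|_W^2\le CR^d\Lambda\,\big(E(v)-E(\varphi)\big).\tag{12}$$

**Lemma 6.2.** *There are $c_0\in(0,1)$ and $\alpha,n_0,C>0$, depending only on $d$, with the following properties whenever $n\ge n_0$ and $\kappa\ge n_0d^{2n}n^d$.*

*(a) One has $E(\varphi)\le Cn^{d-1}$, and the mean of $\varphi$ on $W$ is at least $c_0$.*

*(b) There is a continuous, piecewise affine function $\psi$ which is constant on $\partial W$ and satisfies $|\psi|\le2$ and $E(\psi)\le E(\varphi)+Cn^{d-1}R^{-\alpha}$.*

*Proof.* *Step 1: values on $D$.* Clearly, $E(\varphi)\le E(f)\le Cn^{d-1}$. Thus, $q:=\varphi-f$ satisfies
$$\|\nabla q\|_W^2\le Cn^{d-1},\qquad\tau^2:=\sum_{T\in\mathcal A}q_T^2\le Cn^{d-1}/\kappa .$$
Let $\chi$ be the checkerboard which equals $q-q_{T_0}$ on $T_0$. Each base simplex is joined to $T_0$ through facets by at most $Cn$ distinct base simplices. By (10), $|q-\chi|\le Cn^{1/2}\tau$ in the base. Above the base,
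$$(q-\chi)(z)=(d+1)q_{T(z)}-\sum_{m=1}^d(q-\chi)(z-s_m).$$
Hence, $|q-\chi|\le Cd^nn^{1/2}\tau\le Cn_0^{-1/2}$ on $D$.

All nodes of $[n,4n]^{d-1}\times[0,n]$ belong to $D$, and $\max|\chi|\le C|\nabla\chi|$ on each simplex. Integration over this box gives $n^d\max|\chi|^2\le C(n^{d-1}+n^d/n_0)$. Altogether,
$$|\varphi-f|\le\varepsilon:=Cn_0^{-1/2}\quad\text{on }D.$$

*Step 2: values outside $D$.* On the Kuhn mesh, the Dirichlet integral is a sum of squared differences along the coordinate edges. The weights are positive, and they equal $1$ for edges not contained in $\partial W$. At nodes outside $D$, the function $\varphi$ is therefore a weighted mean of its values at the nearest neighbours. The maximum principle gives $|\varphi|\le1+\varepsilon$ everywhere and $\varphi\ge-\varepsilon$ at all nodes outside $D$.

Let $B:=[-5n,5n]^d$, and start a simple random walk at a node of $\partial B$. For large $n$, with probability at least $4c_0>0$, it first enters $D$ through the window and does so before leaving $(-7n,7n)^d$. To see this, consider a path along $\partial B$ to $(\frac52n,\dots,\frac52n,5n)$, continued straight down to height $0$. It suffices that the walk follows this path within distance $n/4$. By Donsker's theorem, the rescaled walk converges in law to a Brownian motion, see Billingsley [1999]. The latter stays uniformly close to any given continuous path from its starting point with positive probability. The lower bound is uniform by compactness of the set of rescaled starting points.

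If $n_0$ is large, optional stopping now yields $\varphi\ge4c_0(1-\varepsilon)-\varepsilon\ge2c_0$ on $\partial B$. By the maximum principle, $\varphi\ge2c_0$ on $W\setminus B$. Since $|\varphi|\le2$ and $|B|/|W|\le(5/n)^d$, assertion (a) follows.

*Step 3: cutting off.* Put $\mu(r):=\|\nabla\varphi\|^2_{W\setminus[-r,r]^d}$ for integers $r\le R$. For $5n\le r\le R/2$, let $t_r$ be the mean of $\varphi$ on the shell $\{r<|x|_\infty<2r\}$, and let $\psi_r$ be the nodal interpolant of
$$t_r+\min\{1,(2-|x|_\infty/r)^+\}\,(\varphi-t_r).$$
Then $|\psi_r|\le2$, $\psi_r=\varphi$ on $[-r,r]^d$, and $\psi_r=t_r$ outside $(-2r,2r)^d$. Minimality and Poincaré's inequality on the shell give
$$0\le E(\psi_r)-E(\varphi)\le C\big(\mu(r)-\mu(2r)\big)-\mu(r).$$
Thus, $\mu(2r)\le(1-1/C)\mu(r)$. Take the largest $r=5n2^i\le R/2$. Since $n\le R^{1/2}$, iteration yields $\mu(r)\le Cn^{d-1}R^{-\alpha}$ for some $\alpha>0$. Hence, $\psi:=\psi_r$ satisfies (b). □

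### 6.3 Convergence to a wrong limit

Copies of the amplifier are now distributed periodically. Their number slightly exceeds the critical one from the theory of perforated domains, see Cioranescu and Murat [1982].

**Theorem 6.3.** *Let $d\ge2$, and consider the Kuhn meshes with $h_k=2^{-k}$. Assume that*
$$\limsup_{k\to\infty}\frac{\gamma_kh_k^2}{|\log h_k|\,(\log|\log h_k|)^3}=\infty\quad\text{if }d=2,\qquad\limsup_{k\to\infty}\gamma_kh_k^2=\infty\quad\text{if }d\ge3 .$$
*Then there are $u_a,u_b\in L^\infty(\Omega)$ with $U_{\mathrm{ad}}\ne\emptyset$ and the following property. For every state equation, $y_{\mathrm d}$, and $\lambda$ as in Assumption 2.1, a subsequence of $\{u_k\}$ converges weakly in $L^2(\Omega)$ to some $\tilde u$ with*
$$\int_\Omega(\tilde u-\bar u)\,\mathrm dx\ge c_0/2 .$$
*Along this subsequence, $y_k\to S\tilde u\ne\bar y$ in $H^1(\Omega)$. The same bounds have this property for every sequence of penalty parameters $\gamma_k'\ge\gamma_k$.*

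*Proof.* *Step 1: parameters.* Only indices $k$ from a subsequence which realizes the upper limit are considered. Put $\Lambda_k:=k$ if $d=2$ and $\Lambda_k:=1$ otherwise. Choose integers $n_k\to\infty$ with $n_k=O(\log k)$ and
$$\Lambda_kn_k^{d-1}d^{-2n_k}\to0,\qquad\frac{\gamma_kh_k^2}{d^{2n_k}n_k^d}\to\infty.\tag{13}$$
For $d\ge3$, any sufficiently slowly growing sequence works. For $d=2$, take the least $n_k$ with $4^{n_k}\ge\tau_kk\log k$, where $\tau_k\to\infty$ sufficiently slowly.

Next, choose powers of two $R_k$ such that $\omega_k:=(h_k^2R_k^d\Lambda_k)^{-1}$ satisfies
$$\omega_k\to\infty,\qquad\omega_k\le k,\qquad\omega_k\Lambda_kn_k^{d-1}d^{-2n_k}\to0.\tag{14}$$
This is possible because $\omega_k$ can be prescribed up to a factor $2^d$. Then $R_k$ grows exponentially in $k$, while $R_kh_k\to0$. In particular, $n_k^2\le R_k$ and $\log R_k\le k$ for large $k$.

Divide $\Omega$ into dyadic cubes of side $2R_kh_k$, called *tiles*, and identify each of them with $W$ by translation and scaling. Their number $N_k$ satisfies $N_kh_k^{d-2}\le\omega_k\Lambda_k$. For a union $G$ of tiles, let $A(k,G)$ be the union of the copies of the simplices from $\mathcal A$ in these tiles. Let $g(k,G)$ equal the copy of $\sum_{T\in\mathcal A}f_T\beta_T$ on each of these tiles, and zero elsewhere. This function belongs to $V_{k+d}$ and vanishes outside $A(k,G)$. Moreover,
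$$|A(k,G)|\le C(n_k/R_k)^d,\qquad|g(k,G)|\le Cd^{-n_k},\qquad\|\nabla g(k,G)\|^2\le C\omega_k\Lambda_kn_k^{d-1}d^{-2n_k}.$$
All three bounds tend to zero, uniformly in $G$.

*Step 2: the bounds.* Put $\delta:=c_0/24$ and $k_0:=0$. Indices $k_j$, compact sets $A_j$ with $|A_j|\le2^{-j}\delta$, and functions $g_j$ are chosen inductively for $j\ge1$.

The compact set $K_j:=\bigcup_{i<j}A_i$ has measure less than $\delta$. Hence, there is a finite union $G_j$ of closed dyadic cubes which is disjoint from $K_j$ and satisfies $|\Omega\setminus G_j|\le\delta$. On a sufficiently fine mesh, choose a finite element function $\vartheta_j$ with $0\le\vartheta_j\le1$, $\vartheta_j=0$ on $K_j$, and $\vartheta_j=1$ on $G_j$. Now take $k_j\ge k_{j-1}+d$ so large that $\vartheta_j\in V_{k_j}$, that $G_j$ is a union of tiles, and that $A_j:=A(k_j,G_j)$ and $g_j:=g(k_j,G_j)$ satisfy
$$\omega_{k_j}\ge j\big(1+\|\vartheta_j\|_{H^1}^2\big),\qquad|A_j|\le2^{-j}\delta\,\frac{h_{k_{j-1}}^d}{d!},\qquad\|g_j\|_{L^\infty}+\|g_j\|_{H^1}\le2^{-j}\delta.\tag{15}$$

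The sets $A_j$ are pairwise disjoint. With $A:=\bigcup_jA_j$ and $g:=\sum_jg_j\in H^1(\Omega)$, define
$$u_a=u_b=g\ \text{ on }A,\qquad u_a=-5,\quad u_b=5\ \text{ on }\Omega\setminus A .$$
Then $g\in U_{\mathrm{ad}}$.

Fix the remaining data. Since $\bar u-g$ vanishes on $A_j$, inequality (11) on each tile gives $\|\bar u-g\|_{G_j}^2\le C\omega_{k_j}^{-1}\|\nabla(\bar u-g)\|^2\to0$. As $|g|\le\delta$ and $|\bar u|\le5$, it follows that
$$\int_\Omega\bar u\,\mathrm dx\le6\delta.\tag{16}$$

*Step 3: a competitor.* Let $F_k$ and $u_k$ now belong to any parameters $\gamma_k'\ge\gamma_k$, and let $k=k_j$. By (13), Lemma 6.2 applies for large $j$ with $\kappa:=\gamma_k'h_k^2/\lambda$. Let $t$ be the boundary value of $\psi$. Define $v$ as the copy of $\psi$ on each tile in $G_j$, and as $t\vartheta_j+\sum_{i<j}g_i$ elsewhere. Then $v\in V_k$ and $|v|\le2$.

On cells in $K_j$, one has $v=g$ and thus $r_k(v)=0$. If a cell is not contained in $K_j\cup A_j$, at most half of it is covered by $A$, due to (15). There, $\Pi_ku_a\le-2$ and $\Pi_ku_b\ge2$, so again $r_k(v)=0$. On the cells of $A_j$, both discrete bounds equal the corresponding number $f_T$. Summing over the tiles in $G_j$ therefore gives
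$$\frac\lambda2h_k^{d-2}\sum_{\text{tiles}}E(u_k)\le F_k(u_k)\le F_k(v)\le\frac\lambda2h_k^{d-2}\sum_{\text{tiles}}E(\psi)+C\big(1+\|\vartheta_j\|_{H^1}^2\big),\tag{17}$$
where $E(u_k)$ refers to the rescaled restriction of $u_k$ to the tile.

*Step 4: the limit.* Since $N_kh_k^{d-2}n_k^{d-1}R_k^{-\alpha}\le k^2n_k^{d-1}R_k^{-\alpha}\to0$, Lemma 6.2 (b) and (17) imply
$$h_k^{d-2}\sum_{\text{tiles}}\big(E(u_k)-E(\varphi)\big)\le C\big(1+\|\vartheta_j\|_{H^1}^2\big).$$
Let $\Phi_j$ equal the copy of $\varphi$ on each tile in $G_j$. By (12) and (15),
$$\|u_k-\Phi_j\|_{G_j}^2\le C\omega_k^{-1}\big(1+\|\vartheta_j\|_{H^1}^2\big)\le C/j .$$
Lemma 6.2 (a) thus gives $\int_{G_j}u_k\,\mathrm dx\ge c_0(1-\delta)-o(1)$. On the remaining cells, $\Pi_ku_k\ge-5-|r_k(u_k)|$. Together with (4) and (16), this shows
$$\liminf_{j\to\infty}\int_\Omega(u_{k_j}-\bar u)\,\mathrm dx\ge c_0(1-\delta)-11\delta\ge c_0/2 .$$

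Finally, (14), (15), and (17) yield $\|\nabla u_k\|^2\le Ck^2n_k^{d-1}$. Hence, $\|u_k\|\le\|\Pi_ku_k\|+Ch_k\|\nabla u_k\|$ is bounded along $k=k_j$. A subsequence converges weakly in $L^2(\Omega)$ to some $\tilde u$ with the asserted property. Since $S$ is compact and $S_k\to S$ in norm, the associated states converge to $S\tilde u$. Since $S$ is injective, $S\tilde u\ne\bar y$. □

For planar problems, the results combine to three different regimes.

**Corollary 6.4.** *Consider the Kuhn meshes of the unit square and $\gamma_k=h_k^{-2}|\log h_k|^{s}$ with $s\in\mathbb R$. The controls converge to $\bar u$ in $H^1(\Omega)$ for all bounds admitted by Assumption 2.1 if and only if $s\le0$. The states converge to $\bar y$ for all such bounds if and only if $s\le1$.*

*Proof.* Combine Corollary 4.3 (a) with Proposition 6.1, and Theorem 5.4 with Theorem 6.3. □

**Remark 6.5.** By Remark 2.2 and Theorem 6.3, following the penalty path to its end on each mesh can produce a wrong limit for $d\ge2$. Stopping at $\gamma\sim h^{-2}$ is always safe. The bounds in Theorem 6.3 are discontinuous and coincide on a set of positive measure, and no claim is made that the thresholds for the states are sharp for continuous bounds. For $d=2$, the range of $\gamma h^2$ between $|\log h|$ and $|\log h|(\log|\log h|)^3$ is not decided here.

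## References

J. A. Almonacid, H. Antil, and F. Pérez. Duality framework for the double obstacle problem: Analysis and numerics. arXiv:2612.23432, 2026.

S. Bartels and A. Kaltenbach. Error analysis for a Crouzeix–Raviart approximation of the obstacle problem. arXiv:2302.01646, 2023.

P. Billingsley. *Convergence of Probability Measures*. Wiley, New York, second edition, 1999.

D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. In *Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar, Vol. II*, pages 98–138. Pitman, Boston, 1982.

Y. Deng, P. Mehlitz, and U. Prüfert. Optimal control in first-order Sobolev spaces with inequality constraints. Preprint SPP1962-053, 2018.

T. Gustafsson, R. Stenberg, and J. Videman. Mixed and stabilized finite element methods for the obstacle problem. *SIAM Journal on Numerical Analysis*, 55:2718–2744, 2017.

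M. Hintermüller and M. Hinze. Moreau–Yosida regularization in state constrained elliptic control problems: Error estimates and parameter adjustment. *SIAM Journal on Numerical Analysis*, 47:1666–1683, 2009.

M. Hintermüller, C. N. Rautenberg, and S. Rösel. Density of convex intersections and applications. *Proceedings of the Royal Society A*, 473:20160919, 2017.

J.-L. Menaldi and C. N. Rautenberg. On some quasi-variational inequalities and other problems with moving sets. arXiv:2106.13665, 2021.

R. Scholz. Numerical solution of the obstacle problem by the penalty method. *Computing*, 32:297–306, 1984.

L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Mathematics of Computation*, 54:483–493, 1990.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Annales de l'Institut Fourier*, 15:189–257, 1965.

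D. Wachsmuth and G. Wachsmuth. How not to discretize the control. arXiv:1603.07099, 2016.

K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5:299–308, 1971.
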